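# Efficient Resource Allocation for Decision-Based Identification With Reliability in Every Window

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decision-based identification, a plant is identified anew in each time window, using as few observations as a prescribed decision reliability allows. This paper gives allocation algorithms that meet the reliability requirement in every window and need no tuning to the unknown plant. We assume a constant plant, independent windows, and a known reliability margin at the largest window length. For a Gaussian gain system with known variance, a bounded parameter range, and a divisible resource, the algorithm attains the Cramér–Rao bound. Its total excess over the minimum resource $N^*$ in $K$ windows is $(1+x_0^{-2})N^*\log K+O(1)$, where $x_0$ is the normal quantile of the reliability level, and this constant is locally minimax. With randomized integer lengths, we treat any estimator and decision set, both for smooth identifiable parametric systems under a general repeated input and for i.i.d. observations of entirely unknown law. The total excess is $O(\min\{\sqrt K,1/g\})$, where $g$ is a nondegeneracy gap. When $g>0$, the assignment is asymptotically efficient and obeys the law of the iterated logarithm. The order of the excess cannot be improved, even for the Gaussian gain system.**

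***Index Terms*—Asymptotic efficiency, decision, reliability, resource allocation, system identification.**

## I. Introduction

An identified model is often needed only to answer a question, such as which controller to use or whether a monitored quantity is below its limit. When observations cost bandwidth or energy, one wants the smallest number of them that gives the right answer with a prescribed probability. That number depends on the unknown plant and has to be learned.

Guo, Mu, Wang, Yin, and Xu [1] formulated this problem. For gain systems with Gaussian noise and threshold decisions, they constructed a stochastic approximation algorithm that converges to the minimum resource $N^*$. It has the almost sure rate $O((\log k)^\epsilon/\sqrt k)$ for $\epsilon>1/2$, is asymptotically normal, and attains the Cramér–Rao (CR) bound. Their theory gives no reliability guarantee for a finite window and no bound on the resource spent in learning. The efficient step size involves the unknown plant. General systems, inputs, noises, and decision sets are listed there as open problems.

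Under the standing assumptions of Section II, this paper proves the following.

1) In the scalar model of [1], with a divisible resource, a recursion that does not involve the unknown plant is efficient and reliable in every window. Its total excess is $(1+x_0^{-2})N^*\log K+O(1)$, and the constant is locally minimax (Theorems 1 and 2).
2) With randomized integer lengths, reliability in every window holds for any estimator and decision set, in smooth parametric systems and for i.i.d. observations of unknown law. At each nondegenerate plant the assignment is efficient, and the total excess over an infinite horizon is finite (Theorem 3, the main result).
3) At interior nondegenerate plants, the CR bound holds for every reliable algorithm whose excess in window $k$ is $o(k^{-1/2})$ (Theorem 4). For the Gaussian gain system, the order of our excess bound is optimal, and nondegeneracy is necessary for a finite total (Theorem 5).

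Several lines of work are related. Least costly and adaptive experiment design [2], [3] meet accuracy requirements asymptotically. Efficiency without a plant-dependent step size is classical [4]. Second-order corrections of a sample size computed from a pilot sample go back to Cox [5] (see also [6]), and the correction in Section III is of this kind. Constrained bandit algorithms [7] use a known safe action and have regret $\tilde O(\sqrt K)$, with different feedback and a stronger, conditional constraint.

Conformal risk control [8] has the same unconditional type of guarantee as ours. For general nonmonotone losses on a grid, [9] and [10] use corrections of order $k^{-1/2}$, up to logarithms, and [9] obtains order $1/k$ under further regularity. Neither order is summable. Our excess in window $k$ is $O(k^{-6/5})$ at a nondegenerate plant.

To reach that order we remove bias by Taylor expansion and sample splitting, following Koltchinskii and Li [11]; see also [12]. Two ingredients are added. The blocks of data are ordered so that the bias bound holds under every adaptive choice of lengths. The safety margin shrinks with the estimated gap.

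Section II states the problem. Section III treats the scalar case and Section IV general systems. Section V concludes, and two lemmas are proved in the Appendix.

## II. Problem Formulation

A fixed plant belongs to a known population $\mathcal M$. Before window $k$, an algorithm chooses a length $N_k\le m$ from the history $\mathcal F_{k-1}$, possibly at random. The $N_k$ observations of that window give an estimate $\theta_k$, and the decision is wrong if $\theta_k\notin S$. The noises of different windows are independent. We call an algorithm *reliable* if

$$\Pr\{\theta_k\notin S\}\le\alpha\quad\text{for all }k\ge1\text{ and all plants in }\mathcal M. \tag{1}$$

This is the requirement of [1], imposed in every window. The probability includes the past data and any randomization.

Let $\nu^*$ be the least expected length with which one window can meet (1) when the plant is known. A reliable algorithm has $EN_k\ge\nu^*$. Its *excess* is

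$$R_K=\sum_{k=1}^K(EN_k-\nu^*). \tag{2}$$

We assume throughout that length $m$ has error probability at most $\alpha-\gamma$ on $\mathcal M$, for a known $\gamma>0$.

*Remark 1:* Some margin is necessary. In [1], the error probability at length $N_{\max}$ tends to $\alpha$ at the end of the parameter range. By continuity, (1) then forces $N_k=N_{\max}$ at that endpoint, and by absolute continuity it does so at every plant. Taking $m=N_{\max}+1$ provides a margin over the whole range of [1].

Put $\nu_k=E[N_k\mid\mathcal F_{k-1}]$. The convergence properties we establish are

$$\begin{gathered}\limsup_{k\to\infty}\ \pm\frac{\sqrt k\,(\nu_k-\nu^*)}{\sqrt{2\log\log k}}=\sqrt V\quad\text{w.p.1},\\ \sqrt k\,(\nu_k-\nu^*)\xrightarrow{d}\mathcal N(0,V),\qquad kE(\nu_k-\nu^*)^2\to V.\end{gathered} \tag{3}$$

We write $|\cdot|$ for the maximum norm, and $X=O_r(a)$ if $(E|X|^r)^{1/r}\le c_ra$ for every finite $r$. Unless stated otherwise, the constants in $O$, $O_r$, and $\lesssim$ do not depend on $k$, the plant, the algorithm, or the design constant $A$ used below. We often use Burkholder's inequality in the following form: a sum of $t$ martingale differences, each $O_r(a)$, is $O_r(a\sqrt t)$.

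*Lemma 1:* Let $X_i=O_r(1)$ be martingale differences with $E[X_i^2\mid\mathcal F_{i-1}]\to V$ w.p.1, where $V$ is constant. If $\nu_{k+1}-\nu^*=k^{-1}\sum_{i\le k}X_i+O_r(k^{-3/5})$, then (3) holds.

## III. Scalar Case With a Divisible Resource

As in the efficiency analysis of [1], this section disregards rounding. A length is any number in $(0,m]$, and

$$\theta_k=\theta+e_k,\qquad e_k\sim\mathcal N(0,\sigma^2/N_k)\ \text{ given the past and }N_k,$$

with $\sigma$ known. Let $S=(-\infty,C]$ and $0<\alpha<1/2$. Let $f$ and $Q$ be the standard normal density and tail function, and let $Q(x_0)=\alpha$.

The population is given by $\Delta=C-\theta\in[\Delta_1,\Delta_2]$, where $\Delta_1>x_0\sigma/\sqrt m$. The error probability $Q(\Delta\sqrt N/\sigma)$ is decreasing and strictly convex in $N$. Hence

$$\nu^*=N^*=x_0^2\sigma^2/\Delta^2.$$

### A. Algorithm and Convergence

Let $\bar\theta_k=k^{-1}\sum_{i\le k}\theta_i$, and let $\hat\Delta_k$ be the projection of $C-\bar\theta_k$ onto $[\Delta_1/2,2\Delta_2]$. Take $N_1=m$ and

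$$N_{k+1}=\min\Big\{m,\ \frac{x_0^2\sigma^2}{\hat\Delta_k^2}\,e^{\beta_k}\Big\},\qquad \beta_k=\frac{1-2x_0^{-2}}{k}+\frac{A}{k^{3/2}}. \tag{4}$$

*Theorem 1:* There is $A_0$, depending only on $\alpha,\sigma,\Delta_1,\Delta_2,m$, such that for each $A\ge A_0$ algorithm (4) is reliable. It satisfies (3) with $\nu_k=N_k$ and $V=4(N^*)^2/x_0^2$. Moreover,

$$R_K=(1+x_0^{-2})N^*\log K+O(1)$$

uniformly on $\mathcal M$, with a remainder depending on $A$.

The value $V/k$ is the CR bound of [1, Lemma 3], expressed in observations.

*Proof:* Take $A\ge1$ and write $C-\bar\theta_k=\Delta(1+\zeta_k)$. The lengths are bounded below independently of $A$. Since $\zeta_k=-(k\Delta)^{-1}\sum_{i\le k}e_i$, we have $E\zeta_k=0$ and $\zeta_k=O_r(k^{-1/2})$.

Let $N(z,\beta)$ be the value of (4) when $\zeta_k=z$ and $\beta_k=\beta$. It is nondecreasing in $\beta$, and equals $N^*e^\beta(1+z)^{-2}$ on a neighborhood of $(0,0)$ that does not depend on the plant. Therefore

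$$E|N^*/N_{i+1}-1|\lesssim i^{-1/2}+\min\{1,Ai^{-3/2}\}\lesssim A^{1/3}i^{-1/2},$$

and so

$$E\zeta_k^2=\frac1{x_0^2k^2}\sum_{i\le k}E\frac{N^*}{N_i}=\frac1{x_0^2k}+O(A^{1/3}k^{-3/2}). \tag{5}$$

For small $|\beta|$ and all real $z$, Taylor's formula gives

$$Q\Big(\frac{\Delta\sqrt{N(z,\beta)}}{\sigma}\Big)=\alpha-x_0f(x_0)\Big[\frac\beta2-z+\Big(1-\frac{x_0^2}2\Big)z^2\Big]+\mathrm{rem}, \tag{6}$$

$$N(z,\beta)=N^*(1+\beta-2z+3z^2)+\mathrm{rem}, \tag{7}$$

where $\mathrm{rem}=O(|z|^3+|z\beta|+\beta^2)$. For $z$ outside the neighborhood, these formulas hold because their left sides are bounded.

There is a constant $s_1>0$ such that $Ak^{-3/2}\ge s_1$ forces $N_{k+1}=m$, in which case (1) holds. Suppose instead that $Ak^{-3/2}<s_1$, so that $k>(A/s_1)^{2/3}$. Fix a small $s_0\le s_1$ and put $s=\min\{Ak^{-3/2},s_0\}$. Then $s\ge(s_0/s_1)Ak^{-3/2}$.

Lowering $\beta_k$ to $(1-2x_0^{-2})/k+s$ can only increase the error probability. Insert this value in (6) and use (5). The terms of order $1/k$ cancel, leaving

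$$\Pr\{\theta_{k+1}>C\}-\alpha\le s\Big[-\frac{x_0f(x_0)}2+O\Big(\frac{s_1}{s_0}A^{-2/3}+k^{-1/2}+s_0\Big)\Big].$$

The bracket is negative if $s_0$ is chosen small and then $A$ large. This proves (1).

Now fix $A$ and let constants depend on it. By (5) and (7),

$$EN_{k+1}-N^*=(1+x_0^{-2})N^*/k+O(k^{-3/2}),$$

which gives the formula for $R_K$. Also $N_{k+1}-N^*=k^{-1}\sum_{i\le k}2N^*e_i/\Delta+O_r(k^{-1})$. In particular, $N_k\to N^*$ w.p.1 by the Borel–Cantelli lemma. The conditional variances of the summands thus tend to $4(N^*)^2/x_0^2$, and Lemma 1 applies. ■

### B. Optimality of the Excess

*Theorem 2:* Let $\theta^\circ$ be interior to $\mathcal M$, and let $U\subset\mathcal M$ be any neighborhood of it. Every reliable algorithm satisfies

$$\liminf_{K\to\infty}\ \sup_{\theta\in U}\frac{R_K(\theta)}{\log K}\ge\kappa:=(1+x_0^{-2})N^*(\theta^\circ).$$

*Proof:* Write $p(N)=Q(\Delta\sqrt N/\sigma)$ and

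$$\Lambda_\theta(N)=N-N^*+\frac{p(N)-\alpha}{|p'(N^*)|}.$$

This function is convex, and both it and its derivative vanish at $N^*$. Its second derivative there is $(1+x_0^2)/(2N^*)$. Reliability gives $EN_k-N^*\ge E\Lambda_\theta(N_k)$.

Restrict $\theta$ to $|\theta-\theta^\circ|\le\delta$, and let $\tilde N_k$ be the projection of $N_k$ onto the range of $N^*$ over this interval. Projection does not increase $\Lambda_\theta$. With $o(1)$ referring to $\delta\to0$, it follows that

$$EN_k-N^*\ge(1-o(1))\frac{1+x_0^2}{4N^*(\theta^\circ)}E(\tilde N_k-N^*)^2.$$

Take a smooth prior $\lambda$ on the interval that vanishes at its ends and has finite Fisher information $J$. Put $\bar R_K=\int R_K\,d\lambda$. The first $k$ windows have Fisher information $\sum_{i\le k}EN_i/\sigma^2=(kN^*+R_k)/\sigma^2$, and $dN^*/d\theta=2N^*/\Delta$. For $k<K$, the van Trees inequality [13] gives

$$\int E(\tilde N_{k+1}-N^*)^2d\lambda\ge\frac{\big(\int 2N^*\Delta^{-1}d\lambda\big)^2}{J+\sigma^{-2}\big(k\int N^*d\lambda+\bar R_K\big)}.$$

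Summing over $k$, we obtain, for some constant $c_\delta$,

$$\bar R_K\ge(1-o(1))\,\kappa\sum_{k<K}\frac1{k+c_\delta(1+\bar R_K)}.$$

Either $\bar R_K\ge\kappa\log K$, or the last sum is at least $\log K-O(\log\log K)$. Let $K\to\infty$ and then $\delta\to0$. ■

*Example 1:* In [1, Example 1], $\alpha=0.01$, $\sigma=2$, and $\Delta=1$, so $N^*\approx21.65$. The leading term of the optimal excess is about $25.65\log K$ observations.

## IV. General Systems

Lengths now lie in $\{n_0,\dots,m\}$, where $1\le n_0<m$. Window $k$ has a potential record $Y_k=(z_{k1},\dots,z_{km})$, and the records are i.i.d. over $k$. The algorithm chooses an $\mathcal F_{k-1}$-measurable probability vector $q_k$ and draws $N_k$ from it. It then observes $Y_k^{N_k}$, the first $N_k$ entries of the record.

The estimator and the set $S$ are arbitrary, subject to measurability. Let $\chi_n(Y^n)$ indicate a wrong decision at length $n$, and put $p_n=E\chi_n$. With $\mathbf n=(n_0,\dots,m)^\top$, we have

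$$\Pr\{\theta_k\notin S\}=E\,p^\top q_k,\qquad \nu_k=\mathbf n^\top q_k.$$

We consider two classes of plants.

**Class I (smooth parametric systems).** The system and noise parameters form a vector $\vartheta$ in a compact convex set $\Theta\subset\mathbb R^d$. The record $Y^n$ has a positive density $f_n(y;\vartheta)$ that is $C^3$ in $\vartheta$ near $\Theta$. Its score is $s_n=\partial\log f_n$ and its Fisher information is $I_n$. For every $n$ we assume:

- **(A1)** $\sup_{\vartheta\in\Theta}E_\vartheta\sup_{v\in\Theta}|\partial^j\log f_n(Y^n;v)|^r<\infty$ for $j=1,2$ and all $r$.
- **(A2)** Each $\vartheta\in\Theta$ has a neighborhood $U$ with $E_\vartheta\sup_{v\in U}|\partial^jf_n(Y^n;v)/f_n(Y^n;\vartheta)|^2<\infty$ for $0\le j\le3$.
- **(A3)** $I_n$ is nonsingular on $\Theta$, and the law of $Y^{n_0}$ determines $\vartheta$.

Conditions (A1) and (A2) hold for Gaussian records whose mean and positive definite covariance are $C^3$ in $\vartheta$. Thus FIR, ARMAX, and state-space systems with unknown noise variance are covered under any input that satisfies (A3). The input is repeated in each window, from a known initial state. The two conditions also hold for quantized records with positive $C^3$ cell probabilities.

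**Class II (unknown law).** All $z_{kj}$ are i.i.d. with an unknown law $F$, on which nothing is assumed beyond the margin. This covers scalar and vector gain systems with arbitrary noise, and regressions with i.i.d. regressors. Here we set $\vartheta=p$ and let $\Theta$ be the unit cube.

In both classes, $p$ is a known $C^3$ function of $\vartheta$; see the Appendix for Class I.

### A. Optimal Resource Allocation

Let $\mathcal P$ be the set of vectors $p$ in the unit cube with $p_m\le\alpha-\gamma$. The least resource is

$$\nu^*=\nu(p)=\min\{\mathbf n^\top q:\ q\text{ a probability vector},\ p^\top q\le\alpha\}. \tag{8}$$

It never exceeds the least fixed length that meets the requirement. For $a<b$, define

$$\begin{aligned}D_{abn}&=(n-a)(p_a-p_b)+(b-a)(p_n-p_a),\\ g_{ab}(p)&=\min\Big\{p_a-\alpha,\ \alpha-p_b,\ \min_{n\ne a,b}\frac{D_{abn}}{2m}\Big\}.\end{aligned}$$

The *gap* is

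$$g=g(p)=\max\Big\{0,\ \alpha-p_{n_0},\ \max_{a<b}g_{ab}(p)\Big\}.$$

The functions $g_{ab}$ and $g$ are 1-Lipschitz. Let $\mathbf e_n$ denote the unit mass at length $n$.

*Lemma 2:* Let $p\in\mathcal P$.

(a) If $p_{n_0}\le\alpha$, then $q^*=\mathbf e_{n_0}$ solves (8). Otherwise there is a solution $q^*=(1-w)\mathbf e_a+w\mathbf e_b$ with $a<b$, $p_a-p_b\ge\gamma/m$, and $w=(p_a-\alpha)/(p_a-p_b)$. In both cases $p^\top q^*=\min\{\alpha,p_{n_0}\}$.

(b) If $g_{ab}(p)>0$, the solution is unique, has support $\{a,b\}$, and satisfies $g_{ab}\le w\le1-g_{ab}$.

(c) We have $g>0$ unless some $p_n$ equals $\alpha$ or three of the points $(n,p_n)$ are collinear.

(d) The function $\nu$ is $(m/\gamma)$-Lipschitz on $\mathcal P$.

*Proof:* Problem (8) asks for the leftmost point of height at most $\alpha$ in the convex hull of the points $(n,p_n)$. If $p_{n_0}>\alpha$, this point lies on a lower edge with ends $a<b$ and $p_a>\alpha\ge p_b$.

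The inequality $D_{abn}\ge0$ says that $(n,p_n)$ is not below the line of this edge. Taking $n=m$ gives $m(p_a-p_b)\ge\gamma$. This proves (a) and (c).

For every probability vector $q$, direct calculation gives

$$\mathbf n^\top q-\big(a+(b-a)w\big)=\frac{(b-a)(\alpha-p^\top q)+\sum_nq_nD_{abn}}{p_a-p_b}. \tag{9}$$

Together with $p_a-p_b\le1$, this proves (b). For (d), let $\hat p\in\mathcal P$. Mixing $q^*$ with $\mathbf e_m$, with weight $\min\{1,|\hat p-p|/\gamma\}$ on the latter, gives a vector feasible for $\hat p$. ■

Call $(a,b)$ the *pair* of $p$, breaking ties by a fixed rule. If $p_{n_0}\le\alpha$, the pair is $(n_0,n_0)$ and we set $w_{n_0n_0}=\hat w_{n_0n_0}=0$ below.

Fix a smooth function $\phi$ on $\mathbb R$ with $\phi(x)=1/x$ for $x\ge\gamma/(2m)$. For $a<b$, put $w_{ab}(p)=(p_a-\alpha)\phi(p_a-p_b)$. This is smooth on the whole cube and equals the weight $w$ whenever $(a,b)$ is the pair of $p$.

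In the Gaussian gain system with $n_0=1<N^*$, the sequence $p_n$ is strictly convex. Hence $g>0$ exactly when $N^*$ is not an integer, and then $N^*<\nu^*<\lceil N^*\rceil$. The lengths in [1] converge to $\lceil N^*\rceil$, so their excess (2) grows linearly in $K$.

### B. Estimation With Small Bias

At the end of window $k$, let $\ell=\lfloor k^{4/5}/4\rfloor$ and suppose $\ell\ge m$. Let $T_t\in\Theta$ be a preliminary estimate of $\vartheta$ from the first $t$ windows, specified below. Put $\tilde\vartheta=T_\ell$. For $\ell<i\le k$ we form a vector $Z_i$ and a vector-valued bilinear map $B_i$.

In Class I, $T_t$ is the minimum distance estimate constructed in the Appendix. With $I(q,v)=\sum_nq_nI_n(v)$, set

$$\begin{aligned}Z_i&=I(q_i,\tilde\vartheta)^{-1}s_{N_i}(Y_i^{N_i};\tilde\vartheta),\\ B_i[x,x']&=I(q_i,\tilde\vartheta)^{-1}\sum_nq_{in}\int s_n(y;\tilde\vartheta)\,\partial^2f_n(y;\tilde\vartheta)[x,x']\,dy,\end{aligned}$$

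and $W(q)=I(q,\vartheta)^{-1}$.

In Class II, let $\bar\chi_n$ be the symmetrization of $\chi_n$. Coordinate $n$ of $T_t$ is the U-statistic with kernel $\bar\chi_n$ on $z_{11},\dots,z_{t1}$. Let $\tilde\pi_n(z)$ be the U-statistic of order $n-1$ with kernel $\bar\chi_n(z,\cdot)$ on $z_{11},\dots,z_{\ell1}$. Set

$$Z_{in}=\frac n{\nu_i}\sum_{j\le N_i}\big(\tilde\pi_n(z_{ij})-\tilde\vartheta_n\big),\qquad B_i=0.$$

Also put $\pi_n(z)=E\tilde\pi_n(z)$, $\varphi_n=n(\pi_n-p_n)$, and $W(q)=\operatorname{Cov}_F(\varphi)/\mathbf n^\top q$.

*Lemma 3:* In both classes, $T_t-\vartheta=O_r(t^{-1/2})$. Under any algorithm, with $h=\vartheta-\tilde\vartheta$,

$$Z_i=\psi_i+O_r(\ell^{-1/2}),\qquad E[Z_i\mid\mathcal F_{i-1}]=h+\tfrac12B_i[h,h]+\rho+O_r(\ell^{-3/2}).$$

Here $\psi_i=O_r(1)$, $i\ge1$, are martingale differences that do not depend on $\ell$ and have conditional covariance $W(q_i)$. The maps $B_i$ are bounded and $\mathcal F_{i-1}$-measurable. The vector $\rho=O_r(\ell^{-1})$ does not depend on $i$ and has mean zero.

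Let $\delta_0,\delta_1,\delta_2$ be the averages of $Z_i$ over the consecutive blocks

$$J_0=(\ell,k-2\ell],\qquad J_1=(k-2\ell,k-\ell],\qquad J_2=(k-\ell,k].$$

Let $\bar B$ be the average of $B_i$ over $J_0$. For a real function $w$ that is $C^3$ near $\Theta$, with derivatives $\dot w$ and $\ddot w$, define

$$\hat w=w(\tilde\vartheta)+\dot w(\tilde\vartheta)\delta_0+\tfrac12H[\delta_1,\delta_2],\qquad H=\ddot w(\tilde\vartheta)-\dot w(\tilde\vartheta)\bar B. \tag{10}$$

The order of the blocks matters. The map $\bar B$ depends on the adaptive lengths, but it is determined before $J_1$ and $J_2$ begin.

*Lemma 4:* Under any algorithm,

$$|E\hat w-w(\vartheta)|\lesssim k^{-6/5},\qquad \hat w-w(\vartheta)=\frac1k\sum_{i\le k}\dot w(\vartheta)\psi_i+O_r(k^{-3/5}).$$

*Proof:* Let $M_j$ be the average of $Z_i-E[Z_i\mid\mathcal F_{i-1}]$ over $J_j$. Since $J_0$ contains at least $k/4$ windows, $M_0=O_r(k^{-1/2})$. Each of $M_1,M_2,h$ is $O_r(\ell^{-1/2})$. By Lemma 3,

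$$\begin{aligned}\delta_0&=h+\tfrac12\bar B[h,h]+\rho+M_0+O_r(\ell^{-3/2}),\\ \delta_j&=h+M_j+O_r(\ell^{-1}),\qquad j=1,2.\end{aligned}$$

Expand $w(\vartheta)$ to second order about $\tilde\vartheta$ and subtract it from (10). The terms in $[h,h]$ cancel, and we get

$$\hat w-w(\vartheta)=\dot w(\tilde\vartheta)M_0+\dot w(\vartheta)\rho+\tfrac12H[M_1,h]+\tfrac12H[h+M_1,M_2]+O_r(\ell^{-3/2}).$$

The second term has mean zero. So do the first, third, and fourth, by conditioning on $\mathcal F_\ell$, $\mathcal F_{k-2\ell}$, and $\mathcal F_{k-\ell}$, respectively. This proves the bias bound.

All terms after the first are $O_r(\ell^{-1})$. By Burkholder's inequality, the first differs by $O_r((k\ell)^{-1/2})$ from the average of $\dot w(\vartheta)\psi_i$ over $J_0$. Extending that average to $1\le i\le k$ changes it by $O_r(\sqrt\ell/k+\ell k^{-3/2})=O_r(k^{-3/5})$. ■

### C. Algorithm and Convergence

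Take $q_1=\mathbf e_m$, and $q_{k+1}=\mathbf e_m$ while $\ell<m$. Afterwards proceed as follows.

1) Compute $\hat p=p(T_k)$, lowering its last coordinate to $\alpha-\gamma$ if it is larger. Let $(\hat a,\hat b)$ be the pair of $\hat p$, and let $\hat g=g(\hat p)$.
2) Let $\hat w_{ab}$ be the estimate (10) of $w_{ab}(p(\vartheta))$. Project $\hat w_{\hat a\hat b}$ onto $[0,1]$, call the result $w^\dagger$, and put $u=(1-w^\dagger)\mathbf e_{\hat a}+w^\dagger\mathbf e_{\hat b}$.
3) With $\omega_k(x)=k^{-6/5}+k^{-1/2}(1+\sqrt k\,x)^{-2}$, set

$$q_{k+1}=(1-\eta)u+\eta\,\mathbf e_m,\qquad \eta=\min\{1,A\,\omega_k(\hat g)\}. \tag{11}$$

When $g>0$, the value $\nu^*$ is a differentiable function of $\vartheta$ near the plant. Write $\dot\nu$ for its derivative, a row vector, and put

$$V=\dot\nu\,W(q^*)\,\dot\nu^\top. \tag{12}$$

In Class I, $V/k$ is the CR bound for $\nu^*$ from $k$ windows under the optimal allocation. In Class II it is the nonparametric analogue.

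*Theorem 3:* Let $\mathcal M$ be a population in Class I or II with $p_m\le\alpha-\gamma$. There is $A_0$, depending only on the model, $\alpha$, and $\gamma$, such that the following hold for each $A\ge A_0$. In Class II, $A_0$ depends only on $m,\alpha,\gamma$.

(i) Algorithm (11) is reliable.

(ii) Uniformly on $\mathcal M$,

$$0\le EN_{k+1}-\nu^*\lesssim A\,\omega_k(g),\qquad R_K\lesssim A\min\{\sqrt K,\,1/g\}.$$

(iii) If $g>0$, then $q_k\to q^*$ w.p.1, and (3) holds with $V$ given by (12).

*Proof:* The finitely many windows with $q_{k+1}=\mathbf e_m$ because $\ell<m$ are reliable and affect only the constants. For the others, Lemmas 3 and 4 give

$$\varepsilon:=|\hat p-p|+\max_{a<b}|\hat w_{ab}-w_{ab}(p)|=O_r(k^{-1/2}).$$

The lemmas hold under every algorithm, so the constants do not depend on $A$. Since $|\hat g-g|\le\varepsilon$,

$$(1+\sqrt k\,\varepsilon)^{-2}\le\frac{\omega_k(\hat g)}{\omega_k(g)}\le(1+\sqrt k\,\varepsilon)^2. \tag{13}$$

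*The bias of $u$.* Let $x$ be either $p$ or $\mathbf n$. The solution $\hat q$ of (8) for $\hat p$ has weight $w_{\hat a\hat b}(\hat p)\in[0,1]$, so $|u-\hat q|\lesssim\varepsilon$. Parts (a) and (d) of Lemma 2 then give

$$|x^\top(u-q^*)|\lesssim\varepsilon. \tag{14}$$

Let $(a,b)$ be the true pair, and put $\bar u=(1-\hat w_{ab})\mathbf e_a+\hat w_{ab}\mathbf e_b$, without projection. Then $|\bar u-q^*|\le\varepsilon$, and $|E\bar u-q^*|\lesssim k^{-6/5}$ by Lemma 4.

On $\{\varepsilon<g\}$ we have $u=\bar u$. This is immediate if $p_{n_0}<\alpha$. Otherwise $g_{ab}(\hat p)>0$, and Lemma 2(b) shows that $(\hat a,\hat b)=(a,b)$ and $0<\hat w_{ab}<1$. Consequently,

$$|E\,x^\top(u-q^*)|\lesssim k^{-6/5}+E\big[\varepsilon\,1\{\varepsilon\ge g\}\big]\lesssim\omega_k(g). \tag{15}$$

The last step uses $1\{\varepsilon\ge g\}\le(1+\sqrt k\,\varepsilon)^2/(1+\sqrt k\,g)^2$.

*Reliability.* If $k^{6/5}\le A$, then $\eta=1$ and (1) holds. Let $k^{6/5}>A$, and put $X=p^\top(u-q^*)$, so that $|X|\le1$. Then

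$$p^\top q_{k+1}-\alpha\le(1-\eta)X-\gamma\eta\le X+1\{|X|>\gamma/2\}-\gamma\eta/2.$$

By (14), $\Pr\{|X|>\gamma/2\}\lesssim k^{-2}$. With probability at least $1/2$, $\sqrt k\,\varepsilon$ is below a fixed constant. Thus (13) and (15) give constants $c_1,c_2>0$ with

$$\Pr\{\theta_{k+1}\notin S\}-\alpha\le c_1\omega_k(g)-\frac\gamma4\min\{1,c_2A\,\omega_k(g)\}.$$

Since $\omega_k(g)\le2k^{-1/2}<2A^{-5/12}$, the right side is nonpositive for all large $A$. This proves (i).

*Excess.* By (13), $\eta=O_r(A\omega_k(g))$. Together with (15), this proves the first bound in (ii). The second follows from $g\le1$ and

$$\sum_{k\le K}\omega_k(g)\le6+\int_0^K\frac{dx}{\sqrt x\,(1+g\sqrt x)^2}=6+\frac{2\sqrt K}{1+g\sqrt K}.$$

*Convergence.* Fix a plant with $g>0$, and let constants depend on it and on $A$. Then $\eta=O_r(k^{-6/5})$, and $\Pr\{\varepsilon\ge g\}$ decays faster than every power of $k$. Hence

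$$q_{k+1}=\bar u+O_r(k^{-6/5}). \tag{16}$$

The Borel–Cantelli lemma gives $q_k\to q^*$ w.p.1. Since $\nu^*=a+(b-a)w_{ab}$ near the plant, Lemma 4 yields

$$\nu_{k+1}-\nu^*=\frac1k\sum_{i\le k}\dot\nu\,\psi_i+O_r(k^{-3/5}).$$

The conditional variances $\dot\nu W(q_i)\dot\nu^\top$ tend to $V$ w.p.1, and Lemma 1 applies. ■

Theorem 3 already allows a joint requirement on a vector estimate. The componentwise requirements of [1, Sec. IV] can be met as well.

*Corollary 1:* Consider the vector gain system with Gaussian noise of known nonsingular covariance and $\theta$ in a compact box. Suppose that length $m$ meets each requirement $\Pr\{\theta_{k,i}>C_i\}\le\alpha_i<1/2$ with margin $\gamma$. Run one copy of (11) per requirement on the common data. Draw the proposed lengths by inversion from one uniform variable, and use the largest.

For large $A$, all requirements hold in every window. Suppose also that every copy has $g>0$ and one copy has strictly the largest $\nu^*$. Then that value is the least resource, $R_K=O(1)$, and (3) holds with that copy's $V$.

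*Proof:* Lemmas 3 and 4 hold under the combined algorithm, with $q_i$ the conditional law of the length actually used. The bounds in the preceding proof therefore hold for each copy's proposal. Each error probability decreases with the length, which gives reliability.

By convexity of the error probabilities, each true pair consists of adjacent or equal integers. Laws carried by such pairs are stochastically ordered by their means. Hence the leading copy's $q^*$ is feasible for all requirements. Outside an event whose probability decays faster than every power of $k$, its $u$ also dominates the others. So (16) holds with the leading copy's $\bar u$, and the conclusions follow as before. ■

### D. Asymptotic Efficiency

The next result shows that $V$ is a bound for adaptive algorithms at each individual plant. Reliability takes the place of the usual unbiasedness assumption. A plant is called *interior* if $\mathcal M$ contains a neighborhood of it, in $\mathbb R^d$ for Class I and in total variation for Class II.

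*Theorem 4:* At an interior plant with $g>0$, every reliable algorithm with $EN_k-\nu^*=o(k^{-1/2})$ satisfies

$$\liminf_{k\to\infty}k\operatorname{Var}\nu_k\ge V.$$

Algorithm (11) meets this hypothesis and attains the bound.

*Proof:* We use the covariance argument of Chapman and Robbins [14]. Assume $V>0$, and let constants depend on the plant. The vectors $Eq_k$ are feasible in (8) and asymptotically optimal. The solution is unique, so $Eq_k\to q^*$.

Define plants $P_t$ as follows.

- In Class I, take $\vartheta+tv$ with $v=W(q^*)\dot\nu^\top$, and put $\iota_n=v^\top I_nv$.
- In Class II, take $(1+ts)\,dF$ with the bounded function $s=\dot\nu\varphi/\nu^*$, and put $\iota_n=nEs^2$. Here $dp/dt=E\varphi s$ at $t=0$.

In both cases $\nu^*(P_t)=\nu^*+Vt+o(t)$ and $\sum_nq_n^*\iota_n=V$. The $\chi^2$ divergence of a record of length $n$ is $\varsigma_n=t^2(\iota_n+o(1))$. This follows from (A2) in Class I and from the product form in Class II.

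Fix $0<\tau\le1$ and let $t=\tau/\sqrt k$. The likelihood ratio $L_i$ of the first $i\le k$ windows satisfies

$$E[L_i^2\mid\mathcal F_{i-1}]=L_{i-1}^2(1+q_i^\top\varsigma).$$

Thus $EL_i^2\le e^{O(\tau^2)}$, and $E|L_i^2-1|=O(\tau)$ by the Cauchy–Schwarz inequality. It follows that

$$\operatorname{Var}L_k=\sum_{i\le k}E[L_{i-1}^2\,q_i^\top\varsigma]=\tau^2\big(V+O(\tau)+o(1)\big).$$

Reliability at $P_t$ gives

$$\operatorname{Cov}(L_k,\nu_{k+1})=E_{P_t}N_{k+1}-EN_{k+1}\ge Vt+o(k^{-1/2}).$$

Therefore $\liminf k\operatorname{Var}\nu_k\ge V^2/(V+O(\tau))$. Let $\tau\to0$. ■

### E. Optimality of the Excess

The Gaussian gain system belongs to both classes, so a lower bound for it shows that Theorem 3(ii) is sharp in each.

*Theorem 5:* Consider the system and population of Section III with lengths $1,\dots,m$. Let $\theta^\circ$ be interior to $\mathcal M$, with $N^*(\theta^\circ)=n$ an integer and $1<n<m$. There is $c>0$ such that every reliable algorithm satisfies, for $K\ge3$ and $0\le x\le c$,

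$$\sup_{\theta\in\mathcal M:\ g\ge x}R_K(\theta)\ge c\min\{\sqrt K,1/x\},\qquad R_K(\theta^\circ)\ge c\sqrt{K/\log K}.$$

*Proof:* Index plants by $\theta^\circ+t$, with $|t|\le3t_0$ and $t_0$ small. Constants may depend on $\theta^\circ$ and $t_0$. The pair is $(n-1,n)$ for $t\le0$ and $(n,n+1)$ for $t>0$, and $g\gtrsim|t|$. Put

$$a_k(t)=\Pr\nolimits_t\{N_k>n\},\qquad r_k(t)=E_tN_k-\nu^*(t).$$

For $0\le t\le t_0$, we claim that

$$a_k(t)\gtrsim t,\qquad a_k(-t)\lesssim r_k(-t),\qquad a_k(3t)\lesssim t+r_k(3t). \tag{17}$$

The first inequality follows from $\alpha\ge(1-a_k(t))p_n(t)$ and $p_n(t)-\alpha\gtrsim t$.

For the second, apply (9) with the pair $(n-1,n)$ and $q=E_{-t}q_k$. All terms on the right are nonnegative, and $D_{n-1,n,j}\gtrsim1$ for $j>n$ by strict convexity.

For the third, note that $E_{3t}q_k$ is feasible for $p(0)\le p(3t)$. Applying (9) at $p(0)$ gives $a_k(3t)\lesssim E_{3t}N_k-n\lesssim r_k(3t)+t$.

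The likelihood ratio of the data preceding window $k$, relative to $\theta^\circ$, is

$$L_t=\exp\{(tG-t^2T/2)/\sigma^2\}.$$

Here $T\le mk$ is the number of observations, and $G$ is the sum of their deviations from $\theta^\circ$. Hence $L_t^2=L_{-t}L_{3t}\,e^{4t^2T/\sigma^2}$. For $k\le t^{-2}$, the Cauchy–Schwarz inequality gives

$$a_k(t)^2\lesssim a_k(-t)\,a_k(3t).$$

By (17), $r_k(-t)+r_k(3t)\gtrsim t$ for these $k$. Summing,

$$R_K(-t)+R_K(3t)\gtrsim\min\{tK,1/t\}.$$

Choose $t=\max\{c'x,\,t_0K^{-1/2}\}$, with $c'$ large enough that $g\ge x$ at both plants. This proves the first assertion.

For the second, let $k\ge3$, $s=1+\log k$, and $t=t_0(k\log k)^{-1/2}$. Since $L_t^s=L_{st}\,e^{s(s-1)t^2T/(2\sigma^2)}$, we have $(E_0L_t^s)^{1/s}\lesssim1$. Hölder's inequality and (17) give

$$t\lesssim a_k(t)\lesssim a_k(0)^{1-1/s}.$$

As $t^{1/\log k}$ is bounded below, $r_k(0)\gtrsim a_k(0)\gtrsim(k\log k)^{-1/2}$. Summation completes the proof. ■

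*Remark 2:* At an interior plant of this system with $N^*>1$, Theorems 3 and 5 show that a reliable algorithm can have finite total excess if and only if $N^*$ is not an integer. That is the condition under which [1, Theorem 2] obtains convergence of the integer lengths.

## V. Conclusion

For a constant plant with independent windows and a reliability margin, asymptotic efficiency is compatible with reliability in every window. With a divisible resource in the Gaussian gain system, the optimal cost of learning is $(1+x_0^{-2})N^*\log K$ to leading order. With randomized integer lengths, the cost is finite at every nondegenerate plant, both in smooth parametric systems and for i.i.d. observations of unknown law.

The constants $A_0$ depend only on known quantities, but we have not evaluated them, and they may be large. The algorithm of Section IV stores past records, and its U-statistics are costly for large $m$. Drifting plants, state carried between windows, and dynamic systems with a nonparametric noise law are not covered.

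## Appendix

*Proof of Lemma 1:* By Markov's inequality and the Borel–Cantelli lemma, the remainder is $o(k^{-1/2})$ w.p.1 and in $L^2$. The martingale central limit theorem [15, Corollary 3.1] applies, since bounded fourth moments imply the Lindeberg condition. Uniform integrability gives $EX_i^2\to V$, and hence the mean square limit.

Truncate $X_i$ at $i^{1/4}$ and recenter conditionally. By the moment bounds, this changes the partial sums by $O(1)$ and the conditional variances by $o(1)$, w.p.1.

Let $s_k^2$ be the sum of the first $k$ conditional variances. Stout's theorem [16] states that the upper limit of the partial sums divided by $s_k\sqrt{2\log\log s_k^2}$ is $1$, provided that $s_k\to\infty$ and the increments have predictable bounds of order $o(s_k/\sqrt{\log\log s_k^2})$. This settles the case $V>0$. For $V=0$, add independent signs of size $\epsilon$ and let $\epsilon\to0$. ■

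*Proof of Lemma 3, Class I:* Cover $\Theta$ by finitely many of the neighborhoods in (A2). The Cauchy–Schwarz inequality and dominated convergence then give the following fact.

> If $\sup_{v\in\Theta}E_vG^2\le1$, then $v\mapsto E_vG$ is $C^3$. Its derivatives are obtained under the integral sign, and they are bounded on $\Theta$ independently of $G$.

In particular, $p$ is $C^3$ and scores have mean zero. Together with (A1), the fact shows that each $I_n$ is Lipschitz. By (A3), $I(q,v)^{-1}$ is bounded and Lipschitz in $v$, uniformly in $q$.

The construction of $T_t$ follows an idea of Le Cam [17]. For $v\in\Theta$, truncate the score $s_{n_0}(\cdot\,;v)$ at a high level. The mean of this bounded statistic has a nonsingular derivative at $v$, so it is bi-Lipschitz on a ball about $v$. Finitely many such balls cover $\Theta$, and they handle all pairs of parameters closer than some positive distance.

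Each remaining pair is separated by the probability of some event, by (A3). By continuity and compactness, finitely many events suffice. Stacking these statistics gives a bounded vector $G(Y^{n_0})$ whose mean $\mu$ satisfies $|\mu(v)-\mu(v')|\gtrsim|v-v'|$ on $\Theta$.

Let $\bar G_t$ be its average over the first $t$ windows, and let $T_t$ be a measurable minimizer of $|\bar G_t-\mu(v)|$ over $\Theta$. The records $Y_i^{n_0}$ are always observed and are i.i.d. Hence

$$|T_t-\vartheta|\lesssim|\bar G_t-\mu(\vartheta)|=O_r(t^{-1/2}).$$

Put $\psi_i=I(q_i,\vartheta)^{-1}s_{N_i}(Y_i^{N_i};\vartheta)$. It has conditional mean zero and conditional covariance $W(q_i)$. Condition (A1) gives $\psi_i=O_r(1)$ and $Z_i-\psi_i=O_r(\ell^{-1/2})$.

Finally, apply the fact above to $s_n(\cdot\,;\tilde\vartheta)$, with $\tilde\vartheta$ held fixed, and expand about $\tilde\vartheta$:

$$E_\vartheta s_n(Y^n;\tilde\vartheta)=I_n(\tilde\vartheta)h+\tfrac12\int s_n(y;\tilde\vartheta)\,\partial^2f_n(y;\tilde\vartheta)[h,h]\,dy+O(|h|^3).$$

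Average with weights $q_{in}$ and multiply by $I(q_i,\tilde\vartheta)^{-1}$. This gives the stated conditional mean with $\rho=0$. ■

*Proof of Lemma 3, Class II:* We use Hoeffding's decomposition [18, Ch. 5]. For a bounded kernel and $t$ observations, a completely degenerate component of order $j$ is $O_r(t^{-j/2})$. Indeed, in an even moment only those products survive in which every index occurs at least twice.

This gives $T_t-\vartheta=O_r(t^{-1/2})$, and $\tilde\pi_n(z)-\pi_n(z)=O_r(\ell^{-1/2})$ uniformly in $z$. Put

$$\psi_i=\nu_i^{-1}\sum_{j\le N_i}\varphi(z_{ij}).$$

Given $\mathcal F_{i-1}$, the length $N_i$ is independent of $Y_i$ and has mean $\nu_i$. The assertions about $\psi_i$ follow, as does

$$E[Z_{in}\mid\mathcal F_{i-1}]=n\Big(\int\tilde\pi_n\,dF-\tilde\vartheta_n\Big)=h_n+\rho_n,$$

where

$$\rho_n=n\Big(\int\tilde\pi_n\,dF-p_n\Big)-(n-1)(\tilde\vartheta_n-p_n).$$

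Both brackets are centered U-statistics, of orders $n-1$ and $n$. Their linear components are $n-1$ and $n$ times $\ell^{-1}\sum_{i\le\ell}(\pi_n(z_{i1})-p_n)$, and these cancel in $\rho_n$. Thus $E\rho=0$ and $\rho=O_r(\ell^{-1})$. ■

## References

[1] J. Guo, B. Mu, L. Y. Wang, G. Yin, and L. Xu, "Decision-based system identification and adaptive resource allocation," *IEEE Trans. Autom. Control*, vol. 62, no. 5, 2017.

[2] X. Bombois, G. Scorletti, M. Gevers, P. M. J. Van den Hof, and R. Hildebrand, "Least costly identification experiment for control," *Automatica*, vol. 42, no. 10, 2006.

[3] L. Gerencsér, H. Hjalmarsson, and L. Huang, "Adaptive input design for LTI systems," *IEEE Trans. Autom. Control*, vol. 62, no. 5, 2017.

[4] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, no. 4, 1992.

[5] D. R. Cox, "Estimation by double sampling," *Biometrika*, vol. 39, 1952.

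[6] G. Shieh, "On using a pilot sample variance for sample size determination in the detection of differences between two means: Power consideration," *Psicológica*, vol. 34, pp. 125–143, 2013.

[7] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang, "Stochastic bandits with linear constraints," arXiv:2006.10185, 2020.

[8] A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster, "Conformal risk control," in *Proc. ICLR*, 2024.

[9] A. N. Angelopoulos, "Conformal risk control for non-monotonic losses," arXiv:2602.20151, 2026.

[10] T. Aldirawi, Y. Li, and W. Guo, "Conformal risk control under non-monotone losses: Theory and finite-sample guarantees," arXiv:2604.01502, 2026.

[11] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129, 2023.

[12] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040, 2008.

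[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[14] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, 1951.

[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic Press, 1980.

[16] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 15, 1970.

[17] L. Le Cam, "On the asymptotic theory of estimation and testing hypotheses," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1956.

[18] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*. New York: Wiley, 1980.
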